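# On the Impossibility of Ultrametric Aging in Spherical Spin Glasses under Monotonicity and Concavity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact mean-field equations for the Langevin relaxation of mixed spherical spin glasses, the purely quadratic model excepted. We assume that at large times correlation and response relax monotonically, that the susceptibility is bounded, and that the fluctuation-dissipation plots have curvature bounded above. Concave plots satisfy the last condition.

Under these assumptions we prove that the ultrametric triangle relation fails on every interval of correlations that the system keeps crossing. The Cugliandolo-Kurchan solution with a continuum of scales is therefore not the limit of any such relaxation.

For models with full replica symmetry breaking at $0<T<T_c$, we assume in addition that the integrated response grows with time and obeys the fluctuation-dissipation bound. We then prove that ergodicity breaking is strong: the system settles in one marginal state, remembers its initial configuration, and has a dynamical order parameter different from the static one.

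## 1. Introduction

The theory of aging in mean-field spin glasses rests on two asymptotic solutions, both due to Cugliandolo and Kurchan. In the spherical $p$-spin model the slow relaxation takes place on a single scale [1]. For the Sherrington-Kirkpatrick (SK) model they showed that, under their hypotheses, no discrete scale is possible [2]. They concluded that the scales form a continuum, so that for three large times $s\le u\le t$ and correlations below the Edwards-Anderson value,
$$C(t,s)=\min\{C(t,u),C(u,s)\}.\tag{1.1}$$
It followed that the dynamical order parameter $P_d$ equals the Parisi measure $P$. Franz and Mézard obtained a similar picture for a particle in a random potential [3]. The idea of a hierarchy of time scales goes back to Sompolinsky [4].

The same solution is expected in spherical models with full replica symmetry breaking [5, 6], where the dynamical equations close exactly. It underlies the continuous branches in the recent aging phase diagram of Lang, Citro, Leuzzi and Ricci-Tersenghi [7].

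The solution is found by discarding the terms that vanish at large times. Whether a solution of the full equations approaches it is part of the matching problem left open in Ref. [2]. Relation (1.1) has been seen to emerge numerically in systems driven by a weak non-conservative force, but it is very hard to observe in aging systems [6]. Simulations of the SK model suggest instead that the initial condition is never forgotten [8]. For mixed spherical models the numerical evidence on such memory is still debated [9, 10, 7]. On the rigorous side, the equations have been derived [11, 12], aging has been established in the quadratic model [13], and the threshold energy of pure models is understood at low temperature [14]. We know of no theorem that decides (1.1) after a quench.

We shall show that, under monotonicity and concavity assumptions, the matching is impossible. Two functions $F$ and $\rho$ of the correlation measure by how much the ultrametric equations fail at a finite time. If $X$ is the fluctuation-dissipation ratio, they obey $F'=X\rho'$ exactly. The equations of motion also express each of them as a sum over triangles, and close to an ultrametric solution these sums give $F\simeq X\rho$. Where $X$ is not constant, the two relations force $F=0$. But $F>0$ at every finite time.

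Our assumptions are stated in Section 3. Most are finite-time forms of hypotheses made asymptotically in Ref. [2]. We do not derive them from the equations, and our theorems concern spherical models, not the SK model itself. On the other hand, we assume no scaling form, no local homogeneity in time and no rate of convergence.

Section 2 introduces the model, and Section 3 states the assumptions and results. Section 4 derives the exact relations. Section 5 excludes a continuum of scales, and Section 6 deduces strong ergodicity breaking. Sections 7 and 8 discuss the results. Auxiliary estimates are proved in two appendices.

## 2. The relaxational dynamics of the spherical model

The $N$ spins lie on the sphere $|\sigma|^2=N$. The energy is a centred Gaussian function with covariance $N\nu(\sigma\cdot\sigma'/N)$. Here $\nu(c)=\sum_{p\ge2}\gamma_p^2c^p$ is a polynomial of degree at least three. We write
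$$D=\nu',\qquad M=\nu'',\qquad G(c)=D(c)+cM(c),\qquad w=M^{-1/2}.$$
On $(0,1]$ we have $w'<0$. Since $w$ is analytic there and not affine, the zeros of $w''$ are isolated.

We write $C_{ts}=C(t,s)=C(s,t)$ for the correlation and $R_{ts}=R(t,s)$ for the response, and put $\Sigma_{ts}=M(C_{ts})R_{ts}$. For Langevin dynamics at temperature $T$ from a random configuration, the mean-field equations [1, 15] read, for $t\ge s\ge0$,
$$(\partial_t+\mu(t))R_{ts}=\int_s^t\Sigma_{tu}R_{us}\,du,\tag{2.1}$$
$$(\partial_t+\mu(t))C_{ts}=\int_0^t\Sigma_{tu}C_{us}\,du+\int_0^sD(C_{tu})R_{su}\,du,\tag{2.2}$$
$$\mu(t)=T+\int_0^tG(C_{tu})R_{tu}\,du,\qquad C_{tt}=R_{tt}=1.\tag{2.3}$$
By a solution we mean one that is continuously differentiable on $\{t\ge s\ge0\}$, with $0\le C\le1$ and $R\ge0$. Equation (2.1) then gives $R>0$. For $T>0$ there is a unique solution, and it is the $N\to\infty$ limit of the Langevin dynamics, the spherical constraint being imposed as a limit of soft ones [11, 12]. We also allow $T=0$.

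The integrated response $\chi_{ts}=\int_s^tR_{tu}\,du$ satisfies
$$(\partial_t+\mu(t))\chi_{ts}=1+\int_s^t\Sigma_{tu}\chi_{us}\,du.\tag{2.4}$$

## 3. Assumptions and results

We shall suppose that the following hold for some $t_*$ and $K_0$.

*i. Monotone relaxation.* For $t\ge t_*$ and $0\le s\le t$, the correlation $C_{ts}$ is strictly increasing in $s$ and strictly decreasing in $t$, the response $R_{ts}$ is non-increasing in $t$, and $\chi_{t0}\le K_0$.

One can then plot $\chi$ against $C$, either at fixed $t$ or at fixed waiting time $s$:
$$\chi_{ts}=\chi_t(C_{ts})=\chi^s(C_{ts}).$$
The slopes $X_t=-\chi_t'$ and $X^s=-(\chi^s)'$ are the fluctuation-dissipation ratios, normalized to be $1/T$ in equilibrium.

*ii. Semiconcave plots on an interval $I$.* For $t,s\ge t_*$, the functions $\chi_t(c)-K_0c^2$ and $\chi^s(c)-K_0c^2$ are concave on the part of $I$ where they are defined.

Ref. [2] takes $C$ to be monotone, and supposes that both plots reduce to one curve with non-decreasing $X$, that is, a concave curve. Assumption *ii* asks for less than concavity, but asks it at finite times. The monotone decay of $R$ is an additional hypothesis.

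Under *i* the limit
$$q_\infty=\lim_{s\to\infty}\lim_{t\to\infty}C_{ts}$$
exists. Weak ergodicity breaking is the statement $q_\infty=0$. We say that the dynamics is *ultrametric on $I$* if
$$\min\{C_{tu},C_{us}\}-C_{ts}\longrightarrow0\qquad(s\to\infty),\tag{3.1}$$
uniformly over $s\le u\le t$ with $C_{ts}\in I$. All intervals are understood to have positive length.

**Theorem 1.** *Let $T\ge0$. Consider a solution that satisfies i, and satisfies ii on a compact interval $I\subset(q_\infty,1)$. Then the dynamics is not ultrametric on $I$.*

For the second result we take $w''<0$ on $(0,1)$. This forces $M(0)>0$. Examples are $\nu=c^2/2+\gamma c^4/12$ with $0<\gamma\le1/2$, and the model $\nu=c^2/2+c^6/30$ of Ref. [6]. For $0<T<T_c=M(0)^{1/2}$, the equation $1-q=Tw(q)$ has a unique root $q\in(0,1)$. Put
$$\chi_P(c)=\min\{w(c),(1-c)/T\},\tag{3.2}$$
so that $\chi_P=w$ exactly on $[0,q]$. These models have full replica symmetry breaking, and $-T\chi_P'$ is the distribution function of the Parisi measure $P$ [5, 16]. We need one more assumption, a finite-time form of $0\le X\le1/T$.

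*iii.* For $t\ge s\ge t_*$ we have $\partial_t\chi_{ts}\ge0$ and $T\chi_{ts}\le1-C_{ts}$.

**Theorem 2.** *Let $w''<0$ on $(0,1)$ and $0<T<T_c$. Suppose that i and iii hold, and that ii holds on each compact subinterval of $(0,q)$, with constants that may depend on the subinterval. Then:*

*(a) $q_\infty=q$ and $\lim_{s\to\infty}\lim_{t\to\infty}\chi_{ts}=w(q)$. Thus the correlation between large times does not fall below the marginal plateau.*

*(b) For every $s\ge0$, both $\lim_{t\to\infty}C_{ts}$ and $\lim_{t\to\infty}R_{ts}$ are strictly positive. Weak ergodicity breaking and weak long-term memory both fail.*

*(c) The generalized susceptibilities $n\int_0^tC_{tu}^{\,n-1}R_{tu}\,du$, $n\ge1$, converge as $t\to\infty$. For some $n$ the limit differs from the static value $-n\int_0^1c^{n-1}\chi_P'(c)\,dc$. That is, $P_d\ne P$.*

## 4. Exact triangle relations

Assume *i*. For $t\ge t_*$ and $c=C_{ts}$, define
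$$\lambda_t(c)=\mu(t)-\int_s^t\Sigma_{tu}\,du,\qquad F_t(c)=1-\lambda_t(c)\chi_t(c),$$
$$\rho_t(c)=c\lambda_t(c)-D(c)\chi_t(c)-\int_0^sG(C_{tu})R_{tu}\,du.$$
At fixed $t$ we have $d\lambda_t=-M\,d\chi_t$, and the last integral has differential $-G\,d\chi_t$. Hence, wherever $\chi_t$ is Lipschitz,
$$\rho_t'=\lambda_t-M\chi_t,\qquad F_t'=X_t\,\rho_t'.\tag{4.1}$$
Statements about slopes are understood almost everywhere. The ultrametric equations are $F=\rho=0$, and by (4.1) they give $\chi=w$.

We now express $F$ and $\rho$ through triangles. Equation (2.4) is the same as
$$F_t(c)=\partial_t\chi_{ts}+\int_s^t\Sigma_{tu}(\chi_{ts}-\chi_{us})\,du.\tag{4.2}$$
Its counterpart for the correlation is the non-negative quantity
$$A_{ts}=-\partial_tC_{ts}+\int_s^t\Sigma_{tu}(C_{us}-C_{ts})\,du\qquad(s\ge t_*).\tag{4.3}$$
For $u\le s$, put $\delta_u=C_{su}-C_{tu}$ and $\Delta_u=\chi_{tu}-\chi_{su}$. Equation (2.2) becomes
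$$\rho_t(c)=A_{ts}+\int_0^s\big[\Sigma_{tu}\delta_u+D(C_{tu})(R_{su}-R_{tu})\big]du-D(c)\chi_{ts}.$$
Choose $u_0\in[t_*,s]$. We have $R_{su}-R_{tu}=\partial_u\Delta_u$ and $\Delta_s=\chi_{ts}$. Integrating by parts on $[u_0,s]$ gives
$$\rho_t(c)=A_{ts}+\int_{u_0}^sM(C_{tu})\big[\delta_uR_{tu}-\Delta_u\,\partial_uC_{tu}\big]du+Z,\tag{4.4}$$
where $Z$ collects the remote past:
$$Z=\int_0^{u_0}\big[\Sigma_{tu}\delta_u+D(C_{tu})(R_{su}-R_{tu})\big]du-D(C_{tu_0})\Delta_{u_0}.$$
By *i* and the convexity of $D$, the integrand here lies between $0$ and $D(C_{su})R_{su}-D(C_{tu})R_{tu}$. Therefore
$$|Z|\le e(s)-e(t)+D(1)|\Delta_{u_0}|,\qquad e(t)=\int_0^{u_0}D(C_{tu})R_{tu}\,du.\tag{4.5}$$
For fixed $u_0$, the function $e$ is non-increasing and takes values in $[0,D(1)K_0]$.

## 5. No continuum of scales

We call $C_{ts}$ the *correlation of the time interval* $[s,t]$. It increases when the interval shrinks. The main step concerns finite times only.

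**Proposition 3.** *Let $I\subset(0,1)$ be a compact interval on which $w''$ does not vanish. There is $\varepsilon>0$, depending only on $\nu$, $I$ and $K_0$, such that the following is impossible for a solution satisfying i, and ii on $I$. There are times $t_*\le t_0<t_1<\dots<t_4$ with $C(t_{j+1},t_j)\le\min I$, and*
$$|\chi_{ts}-w(C_{ts})|+|F_t(C_{ts})|\le\varepsilon\quad\text{whenever }t_0\le s\le t\le t_4,\ C_{ts}\in I.\tag{5.1}$$

We suppose that such times exist, with $\varepsilon$ small, and derive a contradiction in Sections 5.1–5.4. There $K$, and the constants in $O(\cdot)$, depend only on $\nu$, $I$ and $K_0$. The value of $K$ may change from line to line.

### 5.1 Basic properties

Let $I'$ be the middle half of $I$ and $I''$ its middle quarter. For $t\in[t_2,t_3]$ and $s\in[t_1,t_3]$, the plots $\chi_t$ and $\chi^s$ are defined on all of $I$, and (5.1) puts them within $\varepsilon$ of $w$. By Lemma A1, $X_t$ and $X^s$ lie in $[1/K,K]$ on $I'$.

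Let $t\in[t_2,t_3]$, $s\le u\le t$ and $c=C_{ts}\in I''$. Then $s\ge t_1$, and
$$K^{-1}(C_{us}-c)\le\chi_{ts}-\chi_{us}\le K(C_{us}-c).\tag{5.2}$$
If $C_{us}\in I'$, this is the bound on $X^s$. Otherwise there is $s'\in[t_0,s)$ with $C_{us'}=\max I'$, so that $\chi_{us}\le\chi_{us'}\le w(\max I')+\varepsilon$. In that case both differences in (5.2) lie between positive constants.

Letting $u\uparrow t$ in (5.2) compares the time derivatives as well. Thus (4.2) and (4.3) give
$$K^{-1}A_{ts}\le F_t(c)\le KA_{ts}.\tag{5.3}$$
For $v\in[s,u]$ we have $C_{vs}\ge C_{us}$. Also $\int_s^u\Sigma_{tv}\,dv\ge K^{-1}(C_{tu}-c)$, by the lower bound on $X_t$ on $I'$. Keeping only this part of (4.3), we obtain
$$(C_{tu}-c)(C_{us}-c)\le KF_t(c).\tag{5.4}$$
In particular $F_t>0$ on $I''$.

A *box of size $h$* consists of an interval $J=[a,b]\subset I''$ and a compact time interval $W\subset[t_2,t_3]$ of correlation at most $a$, such that
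$$\int_JF_t(c)\,dc\le h^{16}\qquad\text{for all }t\in W.$$

**Lemma 4.** *Let $(J,W)$ be a box of size $h$, with $|J|\ge|I''|/2$. If $h$ is small enough, depending only on $\nu$, $I$ and $K_0$, there is $W'\subset W$ such that $([a+4h,b-4h],W')$ is a box of size $h^{33/32}$.*

The lemma implies Proposition 3. Start from the box $(I'',[t_2,t_3])$, of size $h_0=\varepsilon^{1/16}$, and put $h_{j+1}=h_j^{33/32}$. For small $\varepsilon$ we have $8\sum_jh_j\le|I''|/2$, so the lemma can be applied indefinitely. The nested time intervals have a common point $t$. At that time the integral of $F_t$ vanishes on an interval of positive length, which contradicts $F_t>0$.

We now prove Lemma 4.

### 5.2 Plots and triangles within a box

Fix $t\in W$ and let $\psi=\chi_t-w$. From (4.1),
$$\rho_t'=\frac{1-F_t}{\chi_t}-M\chi_t,\qquad\Big(\frac{F_t}{\chi_t}\Big)'=X_t\big(\chi_t^{-2}-w^{-2}\big)=-\kappa\psi,\tag{5.5}$$
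where $\kappa(c)\in[1/K,K]$. The functions $F_t$ and $\psi$ are $K$-Lipschitz on $J$. The bound on $\int_JF_t$ therefore gives $F_t\le Kh^8$.

Next to any $c\in J$ there is a subinterval of $J$ of length $|\psi(c)|/K$ on which $\psi$ keeps its sign and half its size. There $F_t/\chi_t$ changes by at least $\psi(c)^2/K$. With Lemma A1 this gives
$$F_t\le Kh^8,\quad|\psi|\le Kh^4\quad\text{on }J;\qquad|X_t+w'|=|\psi'|\le Kh^2\quad\text{on }[a+h,b-h].\tag{5.6}$$
Now repeat the argument with this better Lipschitz constant. For $c\in[a+2h,b-2h]$, the function $\psi$ keeps its sign and half its size over a distance $|\psi(c)|/(Kh^2)<h$ on both sides of $c$. On one side $F_t/\chi_t$ decreases, and it must stay positive. Hence
$$\psi^2\le Kh^2F_t\qquad\text{on }[a+2h,b-2h].\tag{5.7}$$

By (5.4) and (5.6), times $s\le u\le t$ in $W$ with $C_{ts}\in J$ satisfy
$$\min\{C_{tu},C_{us}\}\le C_{ts}+Kh^4.\tag{5.8}$$
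Cut $[s,t]$ at the point $u$ where $C_{tu}=C_{us}$. Both parts have correlation at most $C_{ts}+Kh^4$. Doing this $\lfloor1/(Kh^2)\rfloor$ times produces exponentially many parts. For small $h$ we obtain:

**(S)** *Let $c\in[a,b-h^2]$. Every subinterval of $W$ of correlation at most $c$ can be cut into at least $h^{-17}$ consecutive parts, each of correlation at most $c+h^2$.*

If the initial correlation is below $c$, first shrink the interval until it equals $c$, and afterwards enlarge the extreme parts. By merging parts, one can also cut into exactly two.

### 5.3 Freezing the remote past

Let $u_0$ be the left end of $W$. By (S), cut $W$ at a time $t_m$ into two parts of correlation at most $a+h^2$. For $u\in[u_0,t_m]$ and $c\in[a+h^2,b]$, the value $\chi^u(c)$ is read at a time belonging to $W$. By (5.6) it is within $Kh^4$ of $w(c)$. Lemma A1 gives
$$|X^u+w'|\le Kh^2\quad\text{on }[a+h,b-h],\qquad u\in[u_0,t_m].\tag{5.9}$$

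Define $t'<t_m$ by $C_{t'u_0}=a+h$, and apply (S) to $[u_0,t']$. The function $e(t)+C_{tu_0}$ is bounded and non-increasing. On one of the parts, $V$, it therefore decreases by at most $Kh^{17}$. Cut $V$ into two parts of correlation at most $a+2h$, and let $W'$ be the later one.

Let $t\in W'$. Then $C_{tu}\ge a+h$ for all $u\in[u_0,t]$. If $C_{ts}\in[a+2h,b]$, then $s\in V$. For such $s$, apply (5.2) to the times $u_0\le s\le t$ and use (4.5). The result is
$$|Z|\le Kh^{17}.\tag{5.10}$$

### 5.4 Comparison of the two equations

Fix $t\in W'$ and put $\Theta=-1/w'$. Let $L\subset[a+2h,b-3h]$ be an interval of length $h$. We claim that there is $c\in[\min L,\max L+h]$ with
$$F_t(c)\le Kh^{15},\qquad|\Theta(c)F_t(c)-\rho_t(c)|\le Kh^{17}.\tag{5.11}$$

*Choice of the earlier time.* Let
$$B(s)=\int_{u_0}^s(C_{su}-C_{tu})\,\partial_uC_{tu}\,du.$$
When $C_{ts}\in L$ we have $\partial_sC_{ts}\le K\Sigma_{ts}$. Exchanging the integrations and using (4.3) and (5.3),
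$$\int_{C_{ts}\in L}B(s)\,\partial_sC_{ts}\,ds\le K\int_{C_{tu}\in J}A_{tu}\,\partial_uC_{tu}\,du\le Kh^{16}.$$
Hence there is $s_0$ with $c_0=C_{ts_0}\in L$ and
$$F_t(c_0)+B(s_0)\le Kh^{15}.$$
Define $s_1\in(s_0,t)$ by $C_{s_1s_0}=c_0+h^2$. By (5.4),
$$C_{ts_1}-c_0\le Kh^{13}.\tag{5.12}$$
By (S), the interval $[s_0,s_1]$ contains a part $[s',s'']$ of correlation at most $c_0+2h^2$ such that
$$C_{ts''}-C_{ts'}\le h^{17}.\tag{5.13}$$
Cut this part at a time $s$ into two parts of correlation at most $c_0+3h^2$, and take $c=C_{ts}$. By (4.1), (5.5) and (5.6), $|F_t'|\le Kh^4$ on $J$. So (5.12) gives $F_t(c)\le Kh^{15}$, and (5.3) gives $A_{ts}\le Kh^{15}$.

*The response equation.* For $u\in[s'',t]$ we have $c\le C_{us}\le c+3h^2$. By (5.9),
$$\chi_{ts}-\chi_{us}=\big(-w'(c)+O(h^2)\big)(C_{us}-c).$$
Letting $u\uparrow t$ gives the same relation between $\partial_t\chi_{ts}$ and $-\partial_tC_{ts}$. By (5.13), the times $u\in[s,s'']$ contribute $O(h^{17})$ to (4.2) and (4.3). Thus
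$$|\Theta(c)F_t(c)-A_{ts}|\le Kh^2A_{ts}+Kh^{17}\le Kh^{17}.$$

*The correlation equation.* The integrand in (4.4) is
$$M(C_{tu})\big[X_t(C_{tu})\delta_u-\Delta_u\big]\,\partial_uC_{tu}.$$
By (5.13), the times $u\in[s',s]$ contribute $O(h^{17})$. For $u\in[u_0,s']$ we have $C_{su}\le c+3h^2$. Applying (5.8) to $u\le s\le t$ then gives $0\le\delta_u\le4h^2$. Since $\Delta_u$ is the integral of $X^u$ over $[C_{tu},C_{su}]$, eqs. (5.6) and (5.9) show that the bracket is $O(h^2)\delta_u$.

For $u\le s_0$ we have $C_{su}\le C_{s_0u}$. Using (5.12) for the remaining times,
$$\int_{u_0}^{s'}\delta_u\,\partial_uC_{tu}\,du\le B(s_0)+4h^2\cdot Kh^{13}\le Kh^{15}.$$
With (5.10), this yields $|\rho_t(c)-A_{ts}|\le Kh^{17}$. The claim (5.11) follows.

*Integration over the correlation.* Define
$$Y(c,y)=\Theta(c)\int_0^y\Big[M(c)\,(w(c)+z)-\frac1{w(c)+z}\Big]dz.$$
The integrand vanishes at $z=0$ for every $c$. Hence $Y$ and $\partial_cY$ are $O(y^2)$. Since $\Theta X_t-1=-\Theta\psi'$, eqs. (4.1) and (5.5) give
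$$(\Theta F_t-\rho_t)'=\Theta'F_t-\Theta\psi'\rho_t'=\Theta'F_t+\Theta\psi'\frac{F_t}{\chi_t}+\partial_yY(c,\psi)\,\psi'.$$
By (5.6) and (5.7), on $[a+2h,b-2h]$,
$$\frac d{dc}\big[\Theta F_t-\rho_t-Y(c,\psi(c))\big]=\big(\Theta'+O(h^2)\big)F_t.\tag{5.14}$$
Here $\Theta'=w''/w'^2$ has a fixed sign and is bounded away from zero.

Apply (5.11) with $L=[a+2h,a+3h]$ and with $L=[b-4h,b-3h]$. At the two points so obtained, the bracket in (5.14) is $O(h^{17})$, by (5.11) and (5.7). Integrating between them,
$$\int_{a+4h}^{b-4h}F_t\,dc\le Kh^{17}\le(h^{33/32})^{16}.$$
This holds for every $t\in W'$, and $W'$ has correlation at most $a+2h$. Lemma 4 and Proposition 3 are proved. ∎

### 5.5 Proof of Theorem 1

Suppose that (3.1) holds. In this subsection and in Section 6, constants may depend on the solution.

Since $q_\infty<\min I$, all late plots are defined on the whole of $I$. They are bounded and semiconcave. After shrinking $I=[a,b]$, we may assume that they are uniformly Lipschitz on it and that $w''\ne0$ there. Put $\eta=(b-a)/4$. We let $u_0\to\infty$, and $o(1)$ is uniform over times later than $u_0$.

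Let $c=C_{ts}\in[a,b-\eta]$, and fix $\theta\in(0,\eta)$. The times $u\in[s,t]$ with $C_{tu}\le c+\theta$ contribute $O(\theta)$ to (4.2) and (4.3). For the other times, (3.1) gives $C_{us}-c=o(1)$, and hence $\chi_{ts}-\chi_{us}=o(1)$. By Lemma A2, these other times include an interval $[t-\tau,t]$ of fixed length, and $\partial_tC_{ts}$ and $\partial_t\chi_{ts}$ are Lipschitz in $t$. So these derivatives are $o(1)$ too. As $\theta$ is arbitrary,
$$F_t(c)=o(1),\qquad A_{ts}=o(1).\tag{5.15}$$

Define $t'$ by $C_{t'u_0}=a$. By (3.1) and repeated bisection, $[u_0,t']$ can be cut into a diverging number of parts of correlation at most $a+\eta$. Choose a part $V$, other than the first, on which $e$ decreases by $o(1)$. Cut $V$ into five parts of correlation at most $a+2\eta$. Let $t_0<\dots<t_4$ be the endpoints of the last four.

Let $t\in[t_0,t_4]$ and $c=C_{ts}\in I_1=[a+2\eta,b-\eta]$. Then $s\in V$ and $a\le C_{tu_0}\le a+\eta$. In (4.4), the times with $C_{tu}\ge c-\theta$ contribute $O(\theta)$. For the other times, including $u_0$, eq. (3.1) gives $\delta_u=o(1)$ and hence $\Delta_u=o(1)$. By (4.5) and (5.15), $\rho_t=o(1)$ uniformly on $I_1$.

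The derivative $\rho_t'=\lambda_t-M\chi_t$ is uniformly Lipschitz, so it is $o(1)$ as well. Together with $\lambda_t\chi_t=1+o(1)$, this gives $\chi_t=w+o(1)$ on $I_1$. For large $u_0$ we have contradicted Proposition 3 on $I_1$. ∎

## 6. Strong ergodicity breaking

We now prove Theorem 2.

### 6.1 Asymptotic equations

By *i*, the limits $c_\infty(u)=\lim_tC_{tu}$ and $r(u)=\lim_tR_{tu}$ exist. The function $c_\infty$ is non-decreasing with limit $q_\infty$, and $r$ is integrable by Fatou's lemma. Put $m(s)=\int_s^\infty r$. By *iii* and dominated convergence, there is a constant $\chi_*$ such that
$$\lim_{t\to\infty}\chi_{ts}=\chi_*+m(s)\qquad\text{for all }s\ge0.$$
Since $\mu$ is bounded, $R_{ts}\ge e^{-K(t-s)}$, and so $\chi_*>0$.

For $0<z<\chi_*$ and large $t$, let $c_t(z)$ be the value of $C_{ts}$ when $\chi_{ts}=z$. The corresponding $s$ tends to infinity with $t$. The functions $c_t$ are monotone. Any sequence of times tending to infinity thus has a subsequence along which $c_t(z)\to c(z)$ pointwise and $\mu(t)\to\mu_*$. By *iii* and (4.2), $F_t\ge0$ for $s\ge t_*$. Hence
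$$q_\infty\le c(z)\le1-Tz,\qquad\lambda(z):=\mu_*-\int_0^zM(c(y))\,dy\le\frac1z.\tag{6.1}$$

Let $f$ be continuous, and let $g$ be bounded and continuous with a limit at infinity. Splitting the integral at a large fixed time shows that, along the subsequence,
$$\int_0^tf(C_{tu})g(u)R_{tu}\,du\to\int_0^\infty f(c_\infty)\,g\,r\,du+g(\infty)\int_0^{\chi_*}f(c(z))\,dz.\tag{6.2}$$
For $f=1$ no subsequence is needed.

At fixed $s$, the functions $C_{ts}$ and $\chi_{ts}$ converge and have Lipschitz derivatives (Lemma A2). Their derivatives therefore tend to zero. With $\lambda_*=\lambda(\chi_*)$, eqs. (2.4) and (2.2) become
$$\lambda_*\big(\chi_*+m(s)\big)=1+\int_s^\infty M(c_\infty(u))\,r(u)\,\chi_{us}\,du,\tag{6.3}$$
$$\lambda_*c_\infty(s)=\int_0^\infty M(c_\infty(u))\,r(u)\,C_{us}\,du+\int_0^sD(c_\infty(u))R_{su}\,du.$$
Let $s\to\infty$, using (6.2) with $f=1$ in the last integral. We find $\lambda_*=1/\chi_*$ and
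$$\int_0^\infty G(c_\infty)\,r\,du=\Psi(q_\infty),\qquad\Psi(c):=\frac c{\chi_*}-\chi_*D(c).\tag{6.4}$$
Equations (2.3) and (6.1) now read
$$\int_0^{\chi_*}(G-M)(c(z))\,dz=\frac1{\chi_*}-T-\Psi(q_\infty),\tag{6.5}$$
$$\int_z^{\chi_*}M(c(y))\,dy\le\frac1z-\frac1{\chi_*}.\tag{6.6}$$
Let $k$ be the inverse function of $\chi_P$. In Appendix B we show that (6.1), (6.5) and (6.6) force
$$\chi_*=\chi_P(q_\infty),\qquad c(z)=k(z)\quad(0<z<\chi_*).\tag{6.7}$$
In particular the limit does not depend on the subsequence.

### 6.2 The system does not leave the plateau

Suppose that $q_\infty<q$. By (6.7) and monotonicity, $\chi_t\to w$ locally uniformly on $(q_\infty,q)$. For $z\ge w(q)$ we have $M(k(z))=z^{-2}$, and so
$$\lambda(z)=\frac1{\chi_*}+\int_z^{\chi_*}\frac{dy}{y^2}=\frac1z.$$
Thus $F_t\to0$ locally uniformly on $(q_\infty,q)$.

Take a compact interval $I\subset(q_\infty,q)$. Since $\min I>q_\infty$, there are arbitrarily late times $t_0<\dots<t_4$ with $C(t_{j+1},t_j)\le\min I$. This contradicts Proposition 3. Hence $q_\infty\ge q$.

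### 6.3 Long-term memory

Since $\chi_*\le w(q_\infty)$, the function $\Psi$ is strictly increasing on $[0,q_\infty]$. So $\Psi(q_\infty)>\Psi(0)=0$, and (6.4) gives $m(0)>0$. Equation (6.3) reads
$$m(s)=\chi_*\int_s^\infty M(c_\infty(u))\,r(u)\,\chi_{us}\,du.\tag{6.8}$$
If $m$ had a first zero $s_1$, this would give $m(s)\le K(s_1-s)m(s)$ for $s<s_1$, which is false near $s_1$. So $m>0$ everywhere.

For $s\ge t_*$, assumption *iii* gives $\chi_{us}\le\chi_*+m(s)$. Dividing (6.8) by $m(s)$ and letting $s\to\infty$, we get $\chi_*^2M(q_\infty)\ge1$. By (6.7) this says $\chi_P(q_\infty)\ge w(q_\infty)$, that is, $q_\infty\le q$. Part (a) follows.

Since $\partial_tR_{ts}\le0$ and $\mu$ is bounded, eq. (2.1) and Fatou's lemma give
$$Kr(s)\ge M(0)\int_s^\infty r(u)R_{us}\,du>0.$$
The functions $C_{t0}$ and $R_{t0}$ solve the same linear equation with the same initial value, so they are equal. Hence $c_\infty(s)\ge c_\infty(0)=r(0)>0$. This is part (b).

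By (6.2), the image of the measure $R_{tu}\,du$ under $u\mapsto C_{tu}$ converges weakly on $[0,1]$. The limit gives no mass to $[0,c_\infty(0))$, whereas $-\chi_P'(c)\,dc$ does. The two measures therefore differ in some moment. This is part (c). ∎

## 7. Discussion

The remarks in this section are interpretation and are not used in the proofs.

The function $\Theta$ is the effective temperature of the ultrametric solution [17], and $F_t$ measures how strongly neighbouring scales are still coupled. Equation (5.14) says that the product of this coupling and the gradient of effective temperature has nothing to balance it. Ref. [2] found, by comparing the two dynamical equations, that a monotone $X$ must be constant within a discrete scale. Our argument starts from the same comparison and applies it to scales that are almost, but not exactly, separated.

There is no conflict with the driven systems of Ref. [6]. A non-conservative force changes $D$ without changing $M$. This adds a source term at every correlation, which can balance the right-hand side of (5.14). An aging system could only draw such a term from its remote past, and Section 5.3 shows that the remote past is frozen.

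Proposition 3 does not use eq. (2.3). It therefore holds, under *i* and *ii*, for any temperature schedule. It excludes a continuous hierarchy through which the correlation decays repeatedly, but not one that is built once and then stays frozen.

The constant $\varepsilon$ in Proposition 3 may be very small. Numerical solutions can thus drift for a long time towards a continuous branch, as reported in Ref. [7]. The proposition says that either this drift stops short of the branch, or one of *i* and *ii* eventually fails.

## 8. Conclusions

In the spherical models, weak ergodicity breaking, monotone relaxation, semiconcave fluctuation-dissipation plots and dynamic ultrametricity cannot all hold. In models with full replica symmetry breaking, under assumptions *i*–*iii*, it is weak ergodicity breaking that fails, and $P_d=P$ fails with it. This agrees qualitatively with the simulations of Ref. [8].

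We have not proved the assumptions. An approach to the ultrametric solution through non-monotone relaxation, or through plots whose curvature is unbounded above, is therefore not excluded. Nor have we computed the residual overlap or the limiting energy. The extension to the SK model, whose exact equations do not close, remains open.

## Appendix A

**Lemma A1.** *Suppose that $|\psi|\le K\eta^2$ on an interval, and that $\psi(c)-Kc^2$ is concave there. Then $|\psi'|\le3K\eta$ at distance at least $\eta$ from the ends.*

Indeed, concavity gives
$$\frac{\psi(c+\eta)-\psi(c)}\eta-K\eta\le\psi'(c)\le\frac{\psi(c)-\psi(c-\eta)}\eta+K\eta.$$

**Lemma A2.** *If $\sup_t\chi_{t0}<\infty$, then $\mu$, $\partial_tC_{ts}$ and $\partial_t\chi_{ts}$ are bounded and Lipschitz in $t\ge s$, uniformly in $s$.*

Boundedness follows from (2.2)–(2.4). Equation (2.1) then gives $\int_0^t|\partial_tR_{tu}|\,du\le K$. Consequently $\int_0^tf(C_{tu})R_{tu}\,g(u)\,du$ is Lipschitz in $t$ for any polynomial $f$ and bounded $g$, with a constant that depends on $g$ only through $\sup|g|$. This covers $\mu$ and the integrals containing $\Sigma$ in (2.2) and (2.4). The last integral in (2.2) is Lipschitz because $\partial_tC_{tu}$ and $\chi_{s0}$ are bounded.

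## Appendix B

We prove (6.7). The argument is a form of the majorization inequality of Hardy, Littlewood, Pólya and Karamata [18].

Letting $z\uparrow\chi_*$ in (6.6) and (6.1) gives $M(q_\infty)\le\chi_*^{-2}$ and $q_\infty\le1-T\chi_*$. Thus $\chi_*\le\chi_P(q_\infty)$, or equivalently
$$q_\infty\le k_*:=k(\chi_*).$$

We have $k(z)=1-Tz$ for $z\le w(q)$, and $M(k(z))=z^{-2}$ for $z\ge w(q)$. On both ranges the function $(1-k)/z-T+zD(k)$ has derivative $(G-M)(k)$, and it vanishes as $z\to0$. Hence
$$\int_0^{\chi_*}(G-M)(k(z))\,dz=\frac1{\chi_*}-T-\Psi(k_*).\tag{B.1}$$

Let $\alpha=G'/M'=c-w/w'$. Then $\alpha'=ww''/w'^2<0$ on $(0,1)$ and $\alpha(1)>1$. Define $\beta(z)=0$ for $z<w(q)$, and $\beta(z)=\alpha(k(z))-1$ for $z\ge w(q)$. This function is non-negative and non-decreasing. It is integrable, because $\int_0^1\alpha\,|w'|\,dc<\infty$.

With $c=c(z)$ and $k=k(z)$, we have
$$(G-M)(c)-(G-M)(k)\le\beta(z)\,[M(c)-M(k)],\tag{B.2}$$
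with equality only if $c=k$. For $z<w(q)$ this holds because $c\le k$ and $G-M$ is strictly increasing. For $z\ge w(q)$ it holds because $G-\alpha(k)M$ has its strict maximum at $k$.

By Fubini's theorem, the integral of the right-hand side of (B.2) over $(0,\chi_*)$ is
$$\int d\beta(z)\int_z^{\chi_*}\big[M(c(y))-y^{-2}\big]\,dy,$$
and this is at most zero by (6.6). Comparing (6.5) with (B.1), we get $\Psi(k_*)\le\Psi(q_\infty)$.

But $\chi_*\le w(k_*)$, so $\Psi$ is strictly increasing on $[0,k_*]$. Therefore $q_\infty=k_*$, and equality holds in (B.2) almost everywhere. Since $c$ is monotone and $k$ is continuous, $c=k$ on all of $(0,\chi_*)$. ∎
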